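\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Ric}{Ric}

\title{A Converse to the Gromov--Milman Theorem\\ up to Perturbation: the Loss is Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

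\begin{document}
\maketitle

\begin{abstract}
A Poincar\'e inequality implies concentration of measure, and the converse holds for log-concave measures by a theorem of E.~Milman. We study the converse for arbitrary measures, when a small fraction of the mass may be changed.
If the $1$-Lipschitz functions have mean deviation at most $\sigma$ under a probability measure on $\R^d$, then changing a fraction $\eps$ of its mass yields a measure whose Poincar\'e constant, normalized as a length, is at most $Cd^{1/4}\sigma/\eps$.
A power of the dimension is necessary. From an algebraic code we construct measures with dimension-free Gaussian concentration and convex Poincar\'e inequalities, such that every measure within total variation distance $1/2$ has $(q,p)$-Poincar\'e constant at least $c(d/\log d)^{1/20}/\sqrt p$, for all $q\ge1$ and all finite $p$. The optimal exponent remains open.
On weighted Riemannian manifolds with Bakry--\'Emery curvature at least $-K$, the factor $d^{1/4}$ is replaced by $1+\sigma\sqrt K$, and this is sharp in that class up to a universal constant.
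\end{abstract}

\section{Introduction}

Gromov and V.~Milman \cite{GM} showed that a spectral gap forces Lipschitz functions to concentrate. Functional inequalities have since become a standard way of proving concentration, and it is natural to ask how much of the phenomenon they explain.

E.~Milman \cite{Mil09} proved that for log-concave measures they explain all of it: a very weak form of concentration already implies a Poincar\'e inequality, with a universal constant. Without convexity this fails, for instance because the support may be disconnected or have a narrow neck.

More recently, Le Gouic and Tournus \cite{LT} described the whole scale of $(q,p)$-Poincar\'e inequalities by transport-divergence inequalities. Their study of the real line isolates two obstructions, the tails of the measure and the zeros of its density. On the line, both can be repaired by moving a small amount of mass.

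In this work we ask what such a repair costs in high dimension. We show that the cost is polynomial in the dimension, and we determine it under a lower bound on the curvature.

\subsection{Poincar\'e inequalities and concentration}

Throughout, $M$ is $\R^d$ or a complete connected Riemannian manifold, and $\mu$ is a probability measure on $M$ with a finite first moment. The letters $c,C$ denote positive universal constants. Let $\cF$ be the algebra of $C^1$ functions whose gradient has compact support. These functions are bounded.

\begin{definition}
For $1\le p,q<\infty$, we denote by $P_{q,p}(\mu)$ the smallest $P\in[0,\infty]$ such that
\[
\|f-\E_\mu f\|_{L^q(\mu)}\le P\,\|\nabla f\|_{L^p(\mu)},\qquad f\in\cF .
\]
We write $P(\mu)=P_{2,2}(\mu)$. The \emph{concentration constant} of $\mu$ is
\[
\sigma(\mu)=\sup\big\{\E_\mu|f-\E_\mu f| : f \text{ is $1$-Lipschitz}\big\}.
\]
\end{definition}

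All these constants are lengths. The spectral gap is $P(\mu)^{-2}$, and $P_{q,p}$ is within a factor $2$ of the reciprocal of the constant used in \cite{LT}. By truncation and smoothing, $\sigma(\mu)\le P_{q,p}(\mu)$. Thus $\sigma$ is the weakest member of the scale, corresponding to $(q,p)=(1,\infty)$.

Milman's theorem gives $P(\mu)\le C\sigma(\mu)$ when $\mu=e^{-V}\mathrm{vol}$ and $\Ric+\nabla^2V\ge0$. When the curvature is only bounded below by $-K$, converses are known provided that the concentration is strong enough compared with $K$ \cite{Mil10,GRS11}. Some restriction is needed, since a double well can have $P(\mu)/\sigma(\mu)$ exponentially large in $K\sigma(\mu)^2$. Another converse, due to Gozlan, Roberto and Samson \cite{GRS15}, needs no curvature but assumes uniform concentration of all the powers $\mu^{\otimes n}$.

\subsection{Perturbations of the measure}

We use the distances $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $W_1$. Our lower bounds apply to a weaker notion of proximity.

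\begin{definition}
Two probability measures are \emph{$r$-close} if one of their couplings gives mass at least $1/2$ to the pairs of points at distance at most $r$.
\end{definition}

This holds as soon as $\TV(\mu,\nu)\le1/2$ or $W_1(\mu,\nu)\le r/2$. Concentration is stable under perturbation: for every $\nu$,
\begin{equation}\label{eq:easy}
\sigma(\mu)\le 2W_1(\mu,\nu)+P_{q,p}(\nu).
\end{equation}
Our question is whether \eqref{eq:easy} can be reversed for a well-chosen $\nu$. On $\R^d$, testing random linear functions shows that $\mu$ is within $W_1$-distance $C\sqrt d\,\sigma(\mu)$ of a Dirac mass. So the loss is at most of order $\sqrt d$.

The closest earlier work concerns graphs, where one chooses the weights of the edges so as to maximize the spectral gap \cite{BDX}. The dual problem involves vector-valued maps \cite{Roch}. The best gap is controlled by vertex expansion, up to the logarithm of the maximal degree, and this logarithm is needed \cite{OZ,KLT,JPV}; see also \cite{LRV}. These results do not decide the Euclidean question. In $\R^d$ the relevant degree is exponential in $d$, which only returns the factor $\sqrt d$. Moreover, new mass can be placed anywhere in space, so a lower bound cannot be restricted to the edges of a graph.

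\subsection{Main results}

Our first result assumes nothing about the measure beyond concentration.

\begin{theorem}[Converse in Euclidean space]\label{thm:upper}
Let $\mu$ be a probability measure on $\R^d$ with a finite first moment, and let $0<\eps\le1/2$. There is a probability measure $\nu$ such that
\[
\TV(\mu,\nu)\le\eps\qquad\text{and}\qquad P(\nu)+W_1(\mu,\nu)\le \frac{C}{\eps}\,d^{1/4}\,\sigma(\mu).
\]
\end{theorem}

The second result shows that no subpolynomial factor can replace $d^{1/4}$. This remains true with a much stronger hypothesis and a much weaker conclusion.

\begin{theorem}[A polynomial loss is necessary]\label{thm:lower}
Let $d$ be large enough and set $R_d=c\,(d/\log d)^{1/20}$. There is a finitely supported probability measure $\mu$ on $\R^d$ with the following properties.
\begin{enumerate}
\item If $\mu(A)\ge1/2$, then $\mu(\dist(\cdot,A)>u)\le2^{-u^2/4}$ for all $u\ge0$. In particular $\sigma(\mu)\le C$.
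\item For every convex $f\in C^1(\R^d)$ and every $1\le p<\infty$,
\[
\|f-\E_\mu f\|_{L^p(\mu)}\le16p\,\|\nabla f\|_{L^p(\mu)}.
\]
\item Every $\nu$ that is $R_d$-close to $\mu$ satisfies $P_{q,p}(\nu)\ge R_d/\sqrt p$ for all $1\le p,q<\infty$.
\end{enumerate}
\end{theorem}

Under a curvature bound the dimension disappears, and the upper and lower bounds match.

\begin{theorem}[Sharp converse under a curvature bound]\label{thm:curv}
Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure on $M$ with a finite first moment, where $V$ is smooth and $\Ric+\nabla^2V\ge-K$ for some $K\ge0$. For $0<\eps\le1/2$ there is a probability measure $\nu$ such that
\[
\TV(\mu,\nu)\le\eps\qquad\text{and}\qquad P(\nu)+W_1(\mu,\nu)\le\frac C\eps\,\sigma(\mu)\big(1+\sigma(\mu)\sqrt K\big).
\]
Conversely, for every large $K$ there is such a weighted manifold with $\sigma(\mu)\le C$, on which every $\nu$ that is $c\sqrt K$-close to $\mu$ satisfies $P(\nu)\ge c\sqrt K$.
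\end{theorem}

No relation between $\sigma(\mu)$ and $K$ is required. The measures $\nu$ that we produce need not be smooth or satisfy a curvature bound. By \cite{Liu,LT} they satisfy the transport-divergence inequality $W_2(\cdot,\nu)\le2P(\nu)\sqrt{\chi^2(\cdot|\nu)}$.

Theorems~\ref{thm:upper} and~\ref{thm:curv} are proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:role} identifies the exponents $q\le p$ for which the $(q,p)$-Poincar\'e inequality is equivalent to a spectral gap, up to perturbation, with no loss in the dimension.

\section{From concentration to a Poincar\'e inequality}\label{sec:upper}

Both upper bounds pass through a vector-valued version of $\sigma$, namely
\[
\tau(\mu)=\sup\big\{\E_\mu|F-\E_\mu F| : m\ge1,\ F\in\cF^m,\ \|DF\|_{\HS}\le1\text{ on }M\big\},
\]
where $\|DF\|_{\HS}^2=\sum_j|\nabla F_j|^2$. Such maps are $1$-Lipschitz, so $\tau(\mu)$ is finite. We first repair $\mu$ at a cost $\tau(\mu)$, and then bound $\tau$ in terms of $\sigma$. We may assume that $\mu$ is not a Dirac mass, so that $\sigma$ and $\tau$ are positive.

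\subsection{Vector-valued concentration implies Poincar\'e}

\begin{proposition}\label{prop:repair}
For $0<\eps\le1/2$ there is a probability measure $\nu$ with
\[
\TV(\mu,\nu)\le\eps,\qquad P(\nu)\le14\,\tau(\mu)/\eps,\qquad W_1(\mu,\nu)\le2\sigma(\mu)+2P(\nu).
\]
\end{proposition}

The first step of the proof is a minimax argument of the kind used in \cite{Mau,Roch}. The second is a variational analogue of the removal of sparse cuts from a graph, as in \cite{KVV}.

\begin{proof}
Write $\tau=\tau(\mu)$ and $\delta=\eps/3$.

\emph{Step 1: an inequality with two measures.} Let $\mathcal K$ be the set of pairs $(w,\eta)$, where $0\le w\le1$, $\int w\ud\mu\ge1-\delta$, and $\eta$ is a positive measure of mass at most $1$. It is convex and compact for the weak-$*$ topologies of $L^\infty(\mu)$ and $C_0(M)^*$. For $f\in\cF$, the function
\[
\Phi_f(w,\eta)=\int(f-\E_\mu f)^2w\ud\mu-\frac{\tau^2}{\delta}\int|\nabla f|^2\ud\eta
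\]
is affine and continuous on $\mathcal K$.

Consider a finite convex combination $\sum\lambda_j\Phi_{f_j}$ and put $F=(\sqrt{\lambda_j}f_j)_j$. Let $\eta$ be a Dirac mass at a point where $\|DF\|_{\HS}$ attains its maximum $L$, and let $w$ be the indicator of $\{|F-\E_\mu F|\le L\tau/\delta\}$. Since $\E_\mu|F-\E_\mu F|\le L\tau$, this pair belongs to $\mathcal K$ and makes the combination nonpositive. By the minimax theorem and compactness, a single pair $(w,\eta)$ makes every $\Phi_f$ nonpositive.

Set $\mu_0=w\mu$, $\mu_1=\mu_0+\delta\eta$ and $S=\tau^2/\delta^2$. Then
\begin{equation}\label{eq:two}
\int f^2\ud\mu_0\le S\int|\nabla f|^2\ud\mu_1\qquad\text{whenever }f\in\cF,\ \int f\ud\mu_0=0 .
\end{equation}

\emph{Step 2: a single measure.} Let $\lambda=1/(8S)$. For $u\in\cF$ with $0\le u\le1$, define
\[
J(u)=2\lambda\int u^2\ud\mu_0-\lambda\int u^2\ud\mu_1-\int|\nabla u|^2\ud\mu_1 .
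\]
Take a maximizing sequence $u_n$ with $J(u_n)\ge J(1)$, such that $u_n^2$ converges weakly-$*$ in $L^\infty(\mu_1)$ to some $h$. We have
\[
\lambda\int u_n^2\ud\mu_0\ge J(u_n)\ge J(1)\ge\lambda(1-2\delta),
\]
so that $\int h\ud\mu_0\ge1-2\delta$.

Fix $f\in\cF$ and write $u=u_n$. Choose $c_n$, with $|c_n|\le\|f\|_\infty$, such that $\int u(f-c_n)\ud\mu_0=0$. Put $\varphi=(f-c_n)^2$ and $v=u(1-t\varphi)$, which is admissible for all small $t>0$, uniformly in $n$. The Cauchy--Schwarz inequality with weights $1-t\varphi$ and $t\varphi$ gives
\[
|\nabla v|^2\le(1-t\varphi)|\nabla u|^2+4tu^2|\nabla f|^2 .
\]
Moreover, \eqref{eq:two} applied to $u(f-c_n)$ gives
\[
4\lambda\int u^2\varphi\ud\mu_0\le\int\big(\varphi|\nabla u|^2+u^2|\nabla f|^2\big)\ud\mu_1 .
\]
The terms in $\varphi|\nabla u|^2$ cancel, and we obtain
\[
J(v)-J(u)\ge t\Big(2\lambda\int\varphi u^2\ud\mu_1-5\int|\nabla f|^2u^2\ud\mu_1\Big)-O(t^2),
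\]
uniformly in $n$. Let $n\to\infty$ along a subsequence on which $c_n\to c_\infty$. The left-hand side has nonpositive upper limit. Letting then $t\to0$ yields
\[
\int(f-c_\infty)^2h\ud\mu_1\le20S\int|\nabla f|^2h\ud\mu_1 .
\]
Hence the probability measure $\nu$ proportional to $h\mu_1$ has $P(\nu)\le\sqrt{20}\,\tau/\delta\le14\tau/\eps$.

Both $\mu$ and $\nu$ dominate $h\mu_0/(1+\delta)$, whose mass is at least $1-3\delta$. So $\TV(\mu,\nu)\le\eps$. For a $1$-Lipschitz function $f$, integrating $|\E_\mu f-\E_\nu f|\le|f-\E_\mu f|+|f-\E_\nu f|$ against this common part gives the bound on $W_1$.
\end{proof}

\subsection{Scalar concentration implies vector-valued concentration}

We project $F$ on a Gaussian direction, as is done for graphs in \cite{LRV,KLT}. There, the loss comes from a union bound over the neighbours of a vertex. Here we first smooth $F$, and an entropy inequality then controls all the neighbours of a point at once.

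\begin{lemma}\label{lem:smooth}
Let $\kappa$ be a Markov kernel on $M$, mapping $\cF$ to $C^1$ functions, such that
\begin{equation}\label{eq:kernel}
|\nabla\kappa f|\le B\,\kappa|\nabla f|,\qquad \kappa\varphi(y)\le\log\kappa(e^\varphi)(x)+A\dist(x,y)^2
\end{equation}
for all $f\in\cF$, all bounded continuous $\varphi\ge0$ and all $x,y$. If $F\in\cF^m$ and $\|DF\|_{\HS}\le1$, then $H=\kappa F$ satisfies
\[
\E_\mu|H-\E_\mu H|\le CB\,\sigma(\mu)\big(1+\sqrt A\,\sigma(\mu)\big).
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(\mu)$. Two sets of measure at least $1/10$ are at distance at most $10\sigma$, as one sees by testing the distance to one of them.

Let $\gamma$ be a standard Gaussian vector in $\R^m$, and set $f_\gamma=\langle\gamma,F\rangle$ and $u=\kappa f_\gamma=\langle\gamma,H\rangle$. At each point, $|\nabla f_\gamma|^2$ is a combination of squares of standard Gaussian variables, with nonnegative coefficients of sum at most $1$. By Jensen's inequality, $\E_\gamma e^{|\nabla f_\gamma|^2/4}\le\sqrt2$. Two applications of Markov's inequality show that, with probability at least $3/4$, the set
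\[
G_\gamma=\big\{x:\kappa\big(e^{|\nabla f_\gamma|^2/4}\big)(x)\le100\big\}
\]
has measure at least $9/10$. Fix such a $\gamma$. For $x\in G_\gamma$ and \emph{every} $y\in M$, \eqref{eq:kernel} gives
\begin{equation}\label{eq:grad}
|\nabla u(y)|\le B\big(\kappa(|\nabla f_\gamma|^2)(y)\big)^{1/2}\le B\big(5+2\sqrt A\dist(x,y)\big).
\end{equation}
Let $a\le b$ be quantiles of $u$ of orders $1/5$ and $4/5$. The sets $G_\gamma\cap\{u\le a\}$ and $\{u\ge b\}$ are at distance at most $10\sigma$. Integrating \eqref{eq:grad} along a geodesic, we get
\[
b-a\le\rho:=10B\sigma(5+20\sqrt A\,\sigma).
\]

Now let $x,x'$ be independent with law $\mu$, and independent of $\gamma$. The event $|\langle\gamma,H(x)-H(x')\rangle|\le\rho$ has probability at least $\frac34(\frac35)^2>\frac14$. When $|H(x)-H(x')|>8\rho$, its conditional probability is at most $1/8$. Hence $|H(x)-H(x')|\le8\rho$ with probability at least $1/8$, and some $z\in\R^m$ satisfies $\mu(|H-z|\le8\rho)\ge1/8$. The function $|H-z|$ is $B$-Lipschitz, so its mean is at most $8\rho+8B\sigma$. Finally, $\E_\mu|H-\E_\mu H|\le2\E_\mu|H-z|$.
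\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa$ be the convolution with $N(0,s^2I_d)$. The relative entropy between $N(y,s^2I_d)$ and $N(x,s^2I_d)$ is $|x-y|^2/(2s^2)$. By the variational formula for the entropy, \eqref{eq:kernel} holds with $B=1$ and $A=1/(2s^2)$. Since $|F-\kappa F|\le s\sqrt d$, Lemma~\ref{lem:smooth} gives
\[
\tau(\mu)\le2s\sqrt d+C\sigma(1+\sigma/s).
\]
Take $s=\sigma d^{-1/4}$ and apply Proposition~\ref{prop:repair}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:curv}]
Let $\kappa=e^{t(\Delta-\nabla V\cdot\nabla)}$. The Bakry--\'Emery gradient estimate and the log-Harnack inequality \cite{BGL,Wang} state that \eqref{eq:kernel} holds with
\[
B=e^{Kt},\qquad A=\frac{K}{2(1-e^{-2Kt})},
\]
where $A=1/(4t)$ if $K=0$. For $t=\min(\sigma^2,1/K)$ we have $B\le e$ and $A\le1/t$. By the spectral theorem, $\E_\mu|F-\kappa F|^2\le t\,\E_\mu\|DF\|_{\HS}^2\le\sigma^2$. Thus $\tau(\mu)\le C\sigma(1+\sigma\sqrt K)$, and Proposition~\ref{prop:repair} applies.
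\end{proof}

\begin{remark}
The factor $1/\eps$ in Theorem~\ref{thm:upper} is optimal. For $\eps\le1/4$, the measure $\mu=(1-2\eps)\delta_0+2\eps\delta_{1/\eps}$ has $\sigma(\mu)\le4$. Let $f$ increase from $0$ to $1$ between the atoms, with $|f'|\le2\eps$ and $f'=0$ at the atoms. If $\TV(\mu,\nu)\le\eps$, then $\operatorname{Var}_\nu f\ge c\eps$ while $\int f'^2\ud\nu\le4\eps^3$.
\end{remark}

\subsection{Optimality under a curvature bound}

Our lower bounds for Theorems~\ref{thm:lower} and~\ref{thm:curv} rest on the following observation.

\begin{lemma}\label{lem:obstruction}
Let $F:M\to\R^m$ be bounded and $C^1$, or bounded and Lipschitz if $M=\R^d$, with $\|DF\|_{\HS}\le1$ almost everywhere. For every probability measure $\nu$ and $2\le p<\infty$,
\begin{equation}\label{eq:gauss}
\iint|F(y)-F(y')|\ud\nu(y)\ud\nu(y')\le\sqrt{2\pi p}\,P_{1,p}(\nu).
\end{equation}
If moreover $\mu\otimes\mu(|F(x)-F(x')|\ge\rho)\ge7/8$ and $\nu$ is $(\rho/4)$-close to $\mu$, then $P_{1,p}(\nu)\ge\rho/(50\sqrt p)$.
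\end{lemma}

\begin{proof}
After mollifying and multiplying by a slowly varying cutoff, it suffices to prove \eqref{eq:gauss} for $F\in\cF^m$. With $f_\gamma=\langle\gamma,F\rangle$, the left-hand side equals
\[
\sqrt{\pi/2}\;\E_\gamma\iint|f_\gamma(y)-f_\gamma(y')|\ud\nu\ud\nu\le\sqrt{2\pi}\,P_{1,p}(\nu)\,\E_\gamma\|\nabla f_\gamma\|_{L^p(\nu)} .
\]
At each point, Jensen's inequality gives $\E_\gamma|\nabla f_\gamma|^p\le\E|\gamma_1|^p\le p^{p/2}$. This proves \eqref{eq:gauss}.

For the second statement, take two independent copies of the coupling. With probability at least $1/4-1/8$ we have $|F(y)-F(y')|\ge\rho/2$, so the left-hand side of \eqref{eq:gauss} is at least $\rho/16$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:curv}]
\emph{The manifold.} Let $N$ be a large integer, $L=N^2$, and $S=\{u\in\Z^L:|u|\le2N\}$. A volume comparison gives $|S|\le C^L$. So for some $n\le CL$ there are unit vectors $(e_u)_{u\in S}$ in $\R^n$ whose pairwise inner products are at most $1/2$.

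Fix a point $o$ of the hyperbolic space $\mathbb H^n$. Call \emph{wall $u$} the hyperplane orthogonal, at distance $2$ from $o$, to the ray of direction $e_u$. In the hyperboloid model, the outer unit normals of two walls have inner product at most $\frac12\cosh^22-\sinh^22<-6$. Hence the half-spaces that they cut off are disjoint and more than $2$ apart. Let $\mathcal C$ be the closed region bounded by the walls and containing $o$.

Take a copy of $\mathcal C$, called a \emph{chamber}, for each label $(x,\pm)$ with $x\in(\Z/N\Z)^L$. Glue wall $u$ of $(x,+)$ to wall $u$ of $(x+u,-)$ by the identity. The result is a complete connected hyperbolic manifold $M$.

\emph{The measure.} Fix a smooth $\beta:\R\to[0,1]$ with $\beta(s)+\beta(-s)=1$ and $\beta=1$ on $[1/2,\infty)$. In a chamber with centre $o$, let $\psi=\psi_o:=\log\cosh\dist(\cdot,o)$, except within distance $1$ of a wall. There we set
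\[
\psi=\beta(s)\psi_o+\beta(-s)\psi_{o'},
\]
where $o'$ is the mirror image of $o$, $s$ is the signed distance to the wall, positive on the side of $o$, and distances are computed in $\mathbb H^n$. The gradients and Hessians of $\psi_o$ and $s$ have operator norm at most $1$, and $|\psi_o-\psi_{o'}|\le4$. Thus $\|\nabla^2\psi\|\le C$, and $|\psi-\dist(\cdot,o)|\le5$ on each chamber.

Let $\mu$ be proportional to $e^{-3n\psi}\mathrm{vol}$. Its curvature is at least $-Cn\ge-CN^2$, and all chambers have the same mass. In polar coordinates, comparison with the shell $1\le\dist(\cdot,o)\le2$ shows that the distance to the centre exceeds $r$ with probability at most $e^{36n-2nr}$. Its mean is therefore at most $C$.

\emph{Concentration.} Rounding points spaced at distance $N$ along a segment shows that the centres of $(x,\pm)$ and $(x',\pm)$, with any signs, are at distance at most $C(1+|x-x'|/N)$. Here $|x-x'|$ is the distance in the flat torus $(\R/N\Z)^L$. By infimal convolution, a $1$-Lipschitz function on $M$ agrees at the centres, up to an error $C$, with a $(C/N)$-Lipschitz function on this torus. The torus has Poincar\'e constant $N/(2\pi)$, and rounding to the lattice moves its points by at most $N/2$. Hence $\sigma(\mu)\le C$.

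\emph{The obstruction.} Let $\Psi(x)=\frac N{2\pi}(e^{2\pi ix_j/N})_{j\le L}\in\R^{2L}$. Define $F=\Psi(x)$ on the chambers $(x,\pm)$, interpolating near the walls with $\beta$ as above. Then $DF$ has rank at most one, $\|DF\|_{\HS}\le CN$, and $|F-\Psi(x)|\le2N$ on the chambers $(x,\pm)$. By the law of large numbers, two independent labels satisfy $|\Psi(x)-\Psi(x')|\ge cN^2$ with probability at least $7/8$. Lemma~\ref{lem:obstruction} applies to $F/(CN)$ with $\rho=cN$. It remains to take $N$ of order $\sqrt K$.
\end{proof}

\section{A concentrated measure far from every Poincar\'e inequality}\label{sec:lower}

In the hyperbolic example, each point has exponentially many possible moves, which gives concentration. At most one move is in progress at any point of the space, which gives a map $F$ of low rank. In this section we imitate this in Euclidean space, where nothing prevents several moves from being combined.

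The moves will be words of small weight in a linear code. The main point is that every word of small weight decomposes into a few moves, up to a part that $F$ does not see.

The link between local testing of codes and embeddings of Cayley graphs comes from \cite{short,GVZ}. Quotients by codes were embedded in transportation spaces in \cite{KN}; see also \cite{ANN}. Our code combines Reed--Solomon constraints with an unconstrained inner encoding, in the spirit of proof composition \cite{AS}.

\subsection{A code whose light words are algebraic curves}

Let $g$ be a large integer, and set
\[
R=\sqrt g,\qquad m=g^4,\qquad b=3g^2,\qquad k=3b,\qquad t=2000g^2 .
\]
Let $\F$ be a field of characteristic $2$ and cardinality $Q$, with $20tk\le Q<40tk$, and let $\K=\F(X)$. Fix disjoint sets $E,I\subset\F$ with $|E|=Q/2$ and $|I|=m$.

\begin{definition}
The code $Z$ consists of the pairs $z=(\omega,v)$, with $\omega:E\times\F^*\to\F_2$ and $v:E\times\F^*\to\F$, that have the following property. There are polynomials $s_j\in\F[X]$ with $\deg s_j\le jk$, for $0\le j<t$, and a vector $a\in\F_2^I$, such that for all $x\in E$
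\begin{align}
\sum_y\omega(x,y)\,y^j&=s_j(x)&&(0\le j<t),\label{eq:c1}\\
\sum_yv(x,y)\,y^{j-1}&=s_j'(x)&&(j<t\text{ odd}),\label{eq:c2}\\
\sum_yv(x,y)\,y^{-1}&=\sum_{i\in I}\frac{a_i}{x-i}.\label{eq:c3}
\end{align}
\end{definition}

The set $Z$ is a vector space over $\F_2$, and $\log|Z|\le Cg^8\log g$. Since $|E|>tk\ge m$, the data $s(z)=(s_j)_{j<t}\in\K^t$ and $a(z)=a$ are determined by $z$ and depend additively on it. Let $|z|_x$ be the number of $y$ with $(\omega,v)(x,y)\ne(0,0)$. The \emph{weight} of $z$ is
\[
\|z\|=\frac1{|E|}\sum_{x\in E}|z|_x .
\]

Let $\mathcal W$ be the set of monic polynomials of degree $b$ in $\F[X]$ with no zero in $E$. A union bound gives $|\mathcal W|\ge Q^b/2$. For $U\subset I$ with $|U|\le b$ and $w\in\mathcal W$, put
\[
f=w^2\prod_{i\in U}(X-i).
\]
The \emph{move} $z_{U,w}$ is the word equal to $(1,f'(x))$ at the points $(x,f(x))$, and to zero elsewhere. In characteristic $2$ we have $f'/f=\sum_{i\in U}(X-i)^{-1}$. Therefore
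\[
z_{U,w}\in Z,\qquad\|z_{U,w}\|=1,\qquad s(z_{U,w})=(f^j)_{j<t},\qquad a(z_{U,w})=\one_U .
\]

For nonzero $G\in\K[T]$, the \emph{height} $h(G)$ is the degree in $X$ of a primitive polynomial of $\F[X][T]$ proportional to $G$. By Gauss's lemma, heights add under multiplication. If $G$ is monic, and $G(0)\ne0$ for the second definition, we set
\[
s(G)=\Big(\sum_{G(\alpha)=0}\alpha^j\Big)_{j<t}\in\K^t,\qquad a(G)=\big(\ord_iG(0)\bmod2\big)_{i\in I},
\]
where $\ord_i$ is the order of vanishing at $X=i$. Both also add under multiplication. Counting the zeros and poles of $G(0)$ shows that the number $|a(G)|$ of nonzero entries of $a(G)$ is at most $2h(G)$. By the Vandermonde determinant,
\begin{equation}\label{eq:vdm}
s(G)\ne0\qquad\text{if $G$ is separable and }1\le\deg G\le t.
\end{equation}

The next lemma is the heart of the construction. Its proof runs Prony's method over the field $\K$, and uses an interpolation step as in \cite{Sud}.

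\begin{lemma}[Light words are curves]\label{lem:sound}
If $z\in Z$ and $\|z\|\le g$, there is a monic separable $G\in\K[T]$ with $G(0)\ne0$ and
\[
\deg G\le2\|z\|,\qquad h(G)\le3k\deg G,\qquad s(z)=s(G),\qquad a(z)=a(G).
\]
\end{lemma}

\begin{proof}
Write $\omega_x=\{y:\omega(x,y)=1\}$. The set $E_0=\{x:|z|_x\le2\|z\|\}$ contains at least half of $E$. Let $e=\max_{x\in E_0}|\omega_x|\le2g$. Let $\Lambda$ be the $\K$-linear form on the polynomials of degree less than $t$ given by $\Lambda(T^j)=s_j$.

\emph{Construction of $G$.} Let $D=\det(s_{i+j})_{0\le i,j<e}$, with $D=1$ if $e=0$. By \eqref{eq:c1}, this matrix evaluated at $x$ is $W^{\mathsf T}W$, where $W=(y^j)_{y\in\omega_x,\,j<e}$. So for $x\in E_0$ we have $D(x)\ne0$ exactly when $|\omega_x|=e$. In particular $D\ne0$. As $\deg D\le e^2k$, the set $E_1=\{x\in E_0:D(x)\ne0\}$ has more than $2tk$ elements. Thus
\begin{equation}\label{eq:zero}
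\text{a polynomial of degree at most $2tk$ that vanishes on $E_1$ is zero.}
\end{equation}

Let $G$ be the unique monic polynomial of degree $e$ with $\Lambda(GT^j)=0$ for $j<e$. By Cramer's rule, the coefficients of $DG$ are polynomials of degree at most $e^2k$. For $x\in E_1$ the specialized system also has a unique solution, so
\begin{equation}\label{eq:spec}
G|_{X=x}=\prod_{y\in\omega_x}(T-y).
\end{equation}
Hence $G$ is separable and $G(0)\ne0$. Applying \eqref{eq:zero} to $D\Lambda(GT^j)$ gives
\begin{equation}\label{eq:rec}
\Lambda(GT^j)=0,\qquad 0\le j<t-e .
\end{equation}

\emph{The height.} Consider the $A\in\F[X,T]$ of degree at most $2e$ in $T$ and at most $3ek$ in $X$. They have $(2e+1)(3ek+1)$ coefficients, while the conditions $\Lambda(AT^j)=0$ for $j<e$ amount to at most $e(6ek+1)$ linear equations over $\F$. So there is a nonzero solution $A$. By \eqref{eq:rec}, its remainder modulo $G$ satisfies the same conditions. This remainder has degree less than $e$ and $D\ne0$, so it vanishes. Thus $G$ divides $A$, and $h(G)\le h(A)\le3ek$.

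\emph{The power sums.} Let $D_0$ be the leading coefficient of the primitive form of $G$. It divides $D$, so it has no zero in $E_1$. For $j<e$, the power sum $s_j(G)$ is a polynomial of degree at most $j$ in the coefficients of $G$. Hence $D_0^j(s_j(G)-s_j)$ is a polynomial in $X$ of degree at most $3e^2k+ek$. It vanishes on $E_1$ by \eqref{eq:c1} and \eqref{eq:spec}, so it is zero. The sequences $(s_j)$ and $(s_j(G))$ both satisfy the recurrence \eqref{eq:rec}. Therefore $s(z)=s(G)$.

\emph{The vector $a$.} Fix $x\in E_1$. By Hensel's lemma, the roots of $G$ are power series $\alpha_y\in\F[[X-x]]$, indexed by $y\in\omega_x$, with $\alpha_y(x)=y$. Differentiating $s_j=\sum_y\alpha_y^j$ and using \eqref{eq:c2}, we get
\[
\sum_yv(x,y)\,y^{j-1}=\sum_{y\in\omega_x}\alpha_y'(x)\,y^{j-1},\qquad j=1,3,\dots,4g-1 .
\]
At most $2g$ values of $y$ occur, and their squares are distinct. By the Vandermonde determinant, $v(x,y)=\alpha_y'(x)$ for $y\in\omega_x$, and $v(x,y)=0$ otherwise.

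Let $N=G(0)=\prod_y\alpha_y$. Then \eqref{eq:c3} says that $N'/N$ and $\sum_ia_i/(X-i)$ agree at every $x\in E_1$. Their difference has a numerator of degree at most $m+6ek$, so they are equal by \eqref{eq:zero}. Comparing residues gives $a(z)=a(G)$.
\end{proof}

We only keep a hash of the vector $s(z)$. It is long enough to identify small curves, and short enough to be mixed by one move.

\begin{lemma}\label{lem:hash}
There are an integer $\ell$ and an additive map $\Gamma:\K^t\to\F_2^\ell$ such that:
\begin{enumerate}
\item $\Gamma(s(G))\ne0$ for every monic separable $G$ with $1\le\deg G\le6g$ and $h(G)\le18gk$;
\item for every $U\subset I$ with $|U|\le b$ and every nonzero $\xi\in\F_2^\ell$,
\[
\Big|\frac1{|\mathcal W|}\sum_{w\in\mathcal W}(-1)^{\xi\cdot\Gamma(s(z_{U,w}))}\Big|\le\frac1{50}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $2^\ell=Q^{134g^2k}$, and choose the images of an $\F_2$-basis of $\K^t$ independently and uniformly. The first item concerns at most $Q^{(6g+1)(18gk+1)}\le Q^{133g^2k}$ polynomials. By \eqref{eq:vdm}, it fails with probability at most $Q^{-g^2k}$.

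Fix $U$ and $\xi$. Distinct $w$ give distinct $f$, and $s(z_{U,w})=s(T-f)$. By \eqref{eq:vdm}, any $t$ of these vectors are linearly independent over $\F_2$. The signs in the second item are therefore uniform and $t$-wise independent, and the $t$-th moment of their average is at most $(t/|\mathcal W|)^{t/2}$. For large $g$, the bound fails with probability at most $(2500t/|\mathcal W|)^{t/2}\le Q^{-bt/4}\le Q^{-166g^2k}$. There are at most $Q^b2^\ell$ pairs $(U,\xi)$, so both items hold with positive probability.
\end{proof}

\subsection{The measure and its concentration}

We use the classical fact \cite{Mar} that in a product of $n$ probability spaces, two sets of measure at least $\alpha$ are at Hamming distance at most $\sqrt{2n\log(1/\alpha)}$. This is at most $3\sqrt n$ when $\alpha\ge1/40$.

Let $Y=\F_2^I\times\F_2^\ell$, and define $\pi:Z\to Y$ by $\pi(z)=(a(z),\Gamma(s(z)))$.

\begin{lemma}\label{lem:base}
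If $A,B\subset Y$ have density at least $1/20$, then $A+\pi(z_{U,w})$ meets $B$ for some move $z_{U,w}$. In particular $\pi$ is onto.
\end{lemma}

\begin{proof}
The $a\in\F_2^I$ whose section $A_a$ has density at least $1/40$ form a set of density at least $1/40$, and the same holds for $B$. So there are such sections $A_a$ and $B_{a'}$ with $a+a'=\one_U$ and $|U|\le3\sqrt m=b$. Let $\alpha,\beta$ be their densities. Take $y\in\F_2^\ell$ and $w\in\mathcal W$ uniformly at random. By Fourier expansion and Lemma~\ref{lem:hash}, the probability that $y\in A_a$ and $y+\Gamma(s(z_{U,w}))\in B_{a'}$ is at least $\alpha\beta-\sqrt{\alpha\beta}/50>0$.

If $\pi$ were not onto, its image would lie in a subgroup of index $2$, whose two cosets would contradict the first statement.
\end{proof}

The fibres of $\pi$ need not be concentrated. To remedy this we average independent copies, following the use of product spaces in \cite{Goz}. Let $n=g^2$ and consider the group
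\[
\Omega=\{(z_1,\dots,z_n)\in Z^n:\pi(z_1)=\dots=\pi(z_n)\}
\]
with its uniform measure $\mu$. For $x\in\Omega$, we write $\pi(x)$ and $a(x)$ for the common values of $\pi(z_i)$ and $a(z_i)$. Under $\mu$, the value $\pi(x)$ is uniform on $Y$, and given this value the $z_i$ are independent. Define the subadditive function
\[
\delta(x)=\frac1n\sum_{i=1}^n\min(\|z_i\|,g).
\]

The Hamming distance $\|z-z'\|$ is a squared Euclidean distance. Since Gaussian kernels are positive definite, so is $g(1-e^{-\|z-z'\|/g})$, and this lies between $\frac12\min(\|z-z'\|,g)$ and $\min(\|z-z'\|,g)$. We average over $i$ and apply the Johnson--Lindenstrauss lemma \cite{JL}, by which $N$ points of a Euclidean space embed in dimension $C\log N$ with squared distances distorted by a factor at most $2$. This identifies $\Omega$ with a subset of $\R^d$, for any
\begin{equation}\label{eq:dim}
d\ge Cg^{10}\log g,
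\end{equation}
in such a way that
\begin{equation}\label{eq:emb}
\tfrac14\,\delta(x\oplus x')\le|x-x'|^2\le\delta(x\oplus x'),\qquad x,x'\in\Omega .
\end{equation}
From now on $\oplus$ is the group law of $\Omega$, and $x-x'$ is the difference in $\R^d$.

For $A\subset\Omega$, let $N(A)=\{x:\delta(x\oplus x')\le4\text{ for some }x'\in A\}$.

\begin{lemma}\label{lem:expand}
For every $A\subset\Omega$, we have $\mu(N(A))\ge\min(2\mu(A),9/10)$.
\end{lemma}

\begin{proof}
Let $A,B\subset\Omega$ have measure at least $1/10$. The fibres of $\pi$ in which $A$ has density at least $1/20$ form a subset of $Y$ of density at least $1/20$, and likewise for $B$. By Lemma~\ref{lem:base}, translation by some $(z_{U,w},\dots,z_{U,w})$ maps such a fibre for $A$ onto such a fibre for $B$. This element has $\delta=1$. A fibre is a product of $n$ spaces, so the translate of $A$ and the set $B$ contain points that differ in at most $3\sqrt n$ coordinates. This costs at most $3g/\sqrt n=3$ more. Hence $N(A)$ meets $B$. It follows that $\mu(N(A))>9/10$ whenever $\mu(A)\ge1/10$.

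For smaller sets, maximize $\phi(A)=2\mu(A)-\mu(N(A))$ over the sets of measure at most $1/5$. The maximum is at least $\phi(\emptyset)=0$, so every maximizer has measure less than $1/10$. Since
\[
\phi(A\cup B)+\phi(A\cap B)\ge\phi(A)+\phi(B),
\]
the union of two maximizers is a maximizer. The union of all of them is then a translation invariant set of measure less than $1/10$, so it is empty. Thus $\phi(A)\le0$ whenever $\mu(A)\le1/5$.
\end{proof}

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:lower}]
Let $\mu(A)\ge1/2$, and let $B_j$ be the set of $x$ with $\delta(x\oplus x')>4j$ for all $x'\in A$. Then $\mu(B_0)\le1/2$ and $N(B_{j+1})\subset B_j$. Lemma~\ref{lem:expand} gives $\mu(B_j)\le2^{-j-1}$, and item 1 follows from \eqref{eq:emb}.

Let $f$ be convex with median $0$, and set $f_*(x)=\min_{N(\{x\})}f$. By convexity and \eqref{eq:emb}, $f-2|\nabla f|\le f_*\le f$ on $\Omega$. For $u\ge0$ we have $N(\{f_*>u\})\subset\{f>u\}$ and $N(\{f<-u\})=\{f_*<-u\}$. Lemma~\ref{lem:expand} gives
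\[
\mu(f_*>u)\le\tfrac12\mu(f>u),\qquad\mu(f_*<-u)\ge\tfrac95\mu(f<-u).
\]
Integrating in $u$, we find that
\[
(1-2^{-1/p})\|f_+\|_p\le2\|\nabla f\|_p,\qquad\big((9/5)^{1/p}-1\big)\|f_-\|_p\le2\|\nabla f\|_p .
\]
Both coefficients on the left are at least $1/(2p)$. Hence $\|f-\E_\mu f\|_p\le2\|f\|_p\le16p\|\nabla f\|_p$.
\end{proof}

\subsection{A map with small derivative and large fluctuations}

\begin{proposition}\label{prop:map}
There is a bounded Lipschitz map $F:\R^d\to\R^I$ with $\|DF\|_{\HS}\le600R^3$ almost everywhere, such that $F(x)=((-1)^{a_i(x)})_{i\in I}$ for all $x\in\Omega$.
\end{proposition}

We first attach to two nearby points of $\Omega$ the list of curves by which they differ. Let $\Xi$ be the finite set of monic irreducible separable $\xi\in\K[T]$ with $\xi(0)\ne0$, $\deg\xi\le2g$ and $h(\xi)\le6gk$. We equip $\R^\Xi$ with the Euclidean norm
\[
|\theta|_*^2=\sum_{\xi\in\Xi}c_\xi\theta_\xi^2,\qquad c_\xi=1+|a(\xi)|/k .
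\]
Products of vectors are taken coordinatewise, and $\one$ is the vector of ones.

\begin{lemma}\label{lem:cocycle}
To all $x,x'\in\Omega$ with $|x-x'|<R/2$ one can attach $\epsilon(x,x')\in\{\pm1\}^\Xi$ such that
\begin{equation}\label{eq:eps}
|\epsilon(x,x')-\one|_*\le15|x-x'|,\qquad\prod_{\xi:\,a_i(\xi)=1}\epsilon_\xi(x,x')=(-1)^{a_i(x)+a_i(x')}\quad(i\in I).
\end{equation}
Moreover $\epsilon(x,x')\epsilon(x',x'')=\epsilon(x,x'')$ whenever the three terms are defined.
\end{lemma}

\begin{proof}
By \eqref{eq:emb}, $\delta(x\oplus x')\le4|x-x'|^2<g$. So some coordinate $z$ of $x\oplus x'$ has $\|z\|\le4|x-x'|^2<g$. Let $G$ be given by Lemma~\ref{lem:sound} for this $z$, and put $\epsilon_\xi(x,x')=-1$ exactly when $\xi$ divides $G$. Then
\[
\sum_{\xi\mid G}c_\xi\le\deg G+2h(G)/k\le7\deg G\le56|x-x'|^2,
\]
which gives the first part of \eqref{eq:eps}. The second part is the identity $a(z)=a(G)$.

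Given three points, let $G_0$ be the product of the $\xi$ that divide an odd number of the three polynomials. It is separable, with degree at most $6g$ and height at most $18gk$. Also $\Gamma(s(G_0))=0$, because the three values $\pi(x\oplus x')$, $\pi(x'\oplus x'')$ and $\pi(x\oplus x'')$ sum to zero. Lemma~\ref{lem:hash} forces $G_0=1$.
\end{proof}

In particular $\epsilon(x,x)=\one$ and $\epsilon(x,x')=\epsilon(x',x)$. Thus $\Omega$ has local coordinates in a cube, but these are only defined up to changes of signs. We extend them to a neighbourhood with Kirszbraun's theorem, which says that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends with the same constant.

Let $r=R/30$ and $\mathcal U=\{y\in\R^d:\dist(y,\Omega)<r\}$. For each $y\in\mathcal U$ fix a nearest point $\bar y\in\Omega$.

\begin{lemma}[Extension up to signs]\label{lem:kirszbraun}
There is $\theta:\mathcal U\to\R^\Xi$, equal to $\one$ on $\Omega$, such that
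\begin{equation}\label{eq:twist}
|\theta(y)-\epsilon(\bar y,\bar y')\theta(y')|_*\le30|y-y'|\qquad\text{whenever }|y-y'|\le6r .
\end{equation}
In particular $|\theta(y)-\one|_*\le30r=R$.
\end{lemma}

\begin{proof}
The last claim is \eqref{eq:twist} with $y'=\bar y$. By \eqref{eq:eps}, condition \eqref{eq:twist} holds on $\Omega$. By Zorn's lemma, it suffices to extend a map satisfying \eqref{eq:twist} on a set $S\supset\Omega$ to one more point $y\in\mathcal U$.

Consider the map $y'\mapsto\epsilon(\bar y,\bar y')\theta(y')$ on the points $y'\in S$ with $|y'-y|\le6r$. For two such points $y',y''$, the points $\bar y,\bar y',\bar y''$ are within $14r<R/2$ of each other. By Lemma~\ref{lem:cocycle}, the distance between the two images is $|\theta(y')-\epsilon(\bar y',\bar y'')\theta(y'')|_*$. If $|y'-y''|\le6r$, this is at most $30|y'-y''|$ by \eqref{eq:twist}. Otherwise it is at most
\[
|\theta(y')-\one|_*+|\one-\epsilon(\bar y',\bar y'')|_*+|\one-\theta(y'')|_*\le60r+15(|y'-y''|+2r)\le30|y'-y''| .
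\]
The map is therefore $30$-Lipschitz. Let $\theta(y)$ be the value at $y$ of a Kirszbraun extension. Condition \eqref{eq:twist} is symmetric in its two points, so it now holds on $S\cup\{y\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:map}]
Fix an odd $C^1$ function $\zeta:\R\to[-1,1]$ with $\zeta=1$ on $[1/2,\infty)$ and $|\zeta'|\le3$. Define $H:\R^\Xi\to\R^I$ and $F_0:\mathcal U\to\R^I$ by
\[
H_i(\theta)=\prod_{\xi:\,a_i(\xi)=1}\zeta(\theta_\xi),\qquad F_0(y)_i=(-1)^{a_i(\bar y)}H_i(\theta(y)).
\]
Then $F_0$ has the required values on $\Omega$, and $|F_0|\le\sqrt m=R^4$.

Fix $y_0\in\mathcal U$. On $\mathcal U\cap B(y_0,3r)$, the map $\tilde\theta(y)=\epsilon(\bar y_0,\bar y)\theta(y)$ is $30$-Lipschitz by Lemmas~\ref{lem:cocycle} and~\ref{lem:kirszbraun}. Since $\zeta$ is odd, \eqref{eq:eps} gives
\[
F_0(y)_i=(-1)^{a_i(\bar y_0)}H_i(\tilde\theta(y))
\]
on this set. In particular $F_0$ is locally Lipschitz.

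The derivative of $H$ along the unit vector of the axis $\xi$ has norm at most $3\sqrt{|a(\xi)|/c_\xi}\le3\sqrt k=9R^2$. It vanishes when $|\theta_\xi|\ge1/2$. Now $|\tilde\theta_\xi(y)|=|\theta_\xi(y)|$ and $|\theta(y)-\one|_*\le R$, so at most $4R^2$ coordinates satisfy $|\tilde\theta_\xi(y)|<1/2$. Hence, almost everywhere on $\mathcal U$,
\[
\|DF_0\|_{\HS}\le30\cdot2R\cdot9R^2=540R^3 .
\]
Set $F=\chi F_0$, where $\chi=(1-2\dist(\cdot,\Omega)/r)_+$, and extend it by zero. The cutoff adds at most $(2/r)R^4=60R^3$ to the Hilbert--Schmidt norm.
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:lower}]
Given $d$, take the largest $g$ satisfying \eqref{eq:dim}, so that $R\ge c(d/\log d)^{1/20}$. Under $\mu$, the vector $F(x)$ is uniform on $\{\pm1\}^I$. Two independent copies differ in at least $m/4$ coordinates, and so are at distance at least $R^4$, with probability at least $1-e^{-m/8}\ge7/8$. Lemma~\ref{lem:obstruction} applies to $F/(600R^3)$ with $\rho=R/600$. This proves the claim for $q=1$ and $p\ge2$. The other cases follow, since $P_{q,p}$ is nondecreasing in $q$ and nonincreasing in $p$.
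\end{proof}

\section{The role of $q$ and $p$ up to perturbation}\label{sec:role}

Theorem~\ref{thm:lower} separates the endpoint $p=\infty$ from all finite exponents. To compare the finite exponents with each other, set
\[
D_{q,p}(\mu)=\inf_\nu\big\{W_1(\mu,\nu)+P_{q,p}(\nu)\big\}
\]
for $\mu$ on $\R^d$. The next proposition shows that, for $q\le p$, this quantity is equivalent to $D_{2,2}$ with constants independent of $d$ exactly when $2\le p<\infty$.

\begin{proposition}\label{prop:role}
If $2\le p<\infty$ and $1\le q\le p$, then for every $\mu$,
\[
\frac c{\sqrt p}\,D_{2,2}(\mu)\le D_{q,p}(\mu)\le Cp\,D_{2,2}(\mu).
\]
If $1\le p<2$ and $\mu$ is uniform on $\{0,1\}^d$, then $D_{2,2}(\mu)\le2d^{1/4}$, whereas $D_{q,p}(\mu)\ge c\,d^{1/(p+2)}$ for all $q\ge1$.
\end{proposition}

\begin{proof}
Let $p\ge2$. The upper bound follows from $P_{q,p}\le P_{p,p}\le CpP_{2,2}$, which holds for every measure \cite[Lemma~2.1 and Proposition~2.5]{Mil09}. By \eqref{eq:easy} and \eqref{eq:gauss}, both $\sigma(\mu)$ and $\tau(\mu)$ are at most $2W_1(\mu,\nu)+\sqrt{2\pi p}\,P_{1,p}(\nu)$ for every $\nu$. Proposition~\ref{prop:repair} with $\eps=1/2$ then gives the lower bound.

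For the cube, let $\nu_1$ be the mixture of the uniform measures on $\{0,1\}$ and on $[0,1]$, with weight $d^{-1/2}$ on the second. The oscillation of $f$ on $[0,1]$ is at most $\|f'\|_{L^2[0,1]}$, so $P(\nu_1)\le d^{1/4}$. The Poincar\'e inequality tensorizes, and $W_1(\mu,\nu_1^{\otimes d})\le d^{1/4}$. Hence $D_{2,2}(\mu)\le2d^{1/4}$.

Now let $p<2$ and $\rho=d^{1/(p+2)}$. Fix a smooth $\varphi:\R\to[-1,1]$ equal to $-1$ below $1/3$ and to $1$ above $2/3$. Let $\chi$ be a smooth cutoff equal to $1$ on $\{0,1\}^d$, supported in its $\rho$-neighbourhood, with $|\nabla\chi|\le2/\rho$. Put $f_j(x)=\chi(x)\varphi(x_j)$. On the support of $\chi$, at most $9\rho^2$ coordinates lie in $[1/3,2/3]$, so
\[
\sum_j|\nabla f_j|^p\le C(\rho^2+d\rho^{-p})=2C\rho^2 .
\]
In particular, $(f_j)_j$ is $C\rho^{2/p}$-Lipschitz with values in $\ell_p^d$. By Minkowski's inequality, for every $\nu$,
\[
d^{1/p}=\Big(\sum_j\big(\E_\mu|f_j-\E_\mu f_j|\big)^p\Big)^{1/p}\le C\rho^{2/p}\big(2W_1(\mu,\nu)+P_{1,p}(\nu)\big).
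\]
Since $d^{1/p}\rho^{-2/p}=\rho$, the claim follows.
\end{proof}

\section{Conclusion}

After a small change of mass, concentration on $\R^d$ always yields a Poincar\'e inequality, and the worst-case loss is polynomial in the dimension. It lies between $c(d/\log d)^{1/20}$ and $Cd^{1/4}$. In high dimension there are therefore obstructions other than tails and zeros of the density, and neither concentration of real Lipschitz functions nor convex Poincar\'e inequalities detect them. On weighted manifolds with curvature at least $-K$, the worst-case loss is of order $1+\sigma\sqrt K$. We have not determined the optimal Euclidean exponent, nor whether the curvature bound of Theorem~\ref{thm:curv} is also sharp among measures on $\R^d$.

\end{document}
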